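\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\csk}{C_{\mathrm{SK}}}
\newcommand{\cp}{C_{\mathrm{perf}}}
\newcommand{\E}{\mathbb{E}}

\title{Perfect Secret Key Generation for General\\ Multiterminal Sources with Private Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A secret key is \emph{perfect} if the parties agree on it with probability one, and it is exactly uniform and exactly independent of their public communication. The perfect secret key capacity is known for finite linear sources, where it equals the usual secret key capacity. This work treats arbitrary discrete memoryless multiterminal sources. We assume that the parties may use private randomness, that all of them want the key, and that the eavesdropper sees only the communication.

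We first show that a perfect key can be generated if and only if no group of parties has an observation that is compatible with every observation of the remaining parties. For every source meeting this condition we prove a multi-letter characterization: the capacity is the worst-case rate that zero-error omniscience saves over the self-information of the source. If, in addition, the distribution factorizes over the parties on its support (for instance, if it is uniform on its support), we obtain a single-letter formula. It is the partition formula for the usual capacity, with relative entropy replaced by the R\'enyi divergence of order $1-1/p$ for a partition into $p$ parts. Lastly, we show that a formula valid for all sources would give, as a limit, the Shannon capacity of vertex-transitive graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multiparty secret key generation, $m$ parties observe i.i.d.\ copies of correlated random variables and talk over a public channel. They wish to end up with a common key about which a listener to the channel knows nothing. The two-party problem is due to Maurer \cite{Maurer93} and to Ahlswede and Csisz\'ar \cite{AC93}. Csisz\'ar and Narayan \cite{CN04} found the \emph{secret key capacity} for every $m$: it is the entropy of the source minus the least rate of communication for \emph{omniscience}. Chan and Zheng \cite{CZ10} expressed it as a minimum over partitions of the set of parties.

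These results tolerate a small error, a small leakage and a small bias. A \emph{perfect secret key} tolerates none of the three. Nitinawarat and Narayan \cite{NN10} showed that perfection costs nothing in rate for the pairwise independent network model. The same holds for hypergraphical sources with uniform edge variables and, more generally, for finite linear sources \cite{Chan11,CH16,CKVZ19}. Mukherjee, Chatterjee and Sethi \cite{MCS26} recently gave explicit combinatorial schemes for several classes of hypergraphs, and they point out that no characterization of the perfect secret key capacity is known for general sources. In all of these works, linear algebra supplies exact recovery and exact secrecy. For a general source it is not even clear when a single perfect bit can be produced.

This work addresses the general problem. Unlike \cite{MCS26}, we let each party use private randomness. Without it the answer is governed by arithmetic: even two parties observing the \emph{same} biased coin may be unable to produce a perfect bit (see Section~\ref{sec:model}). Our contributions are as follows.

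\begin{enumerate}
\item \emph{Existence, for all sources} (Theorem~\ref{th:exist}). Call a source \emph{dominated} if some nonempty proper group of parties has an observation compatible with every observation of the others. A dominated source gives no perfect key at any blocklength. Every undominated source gives perfect keys at a positive rate.

\item \emph{Capacity, for all undominated sources} (Theorem~\ref{th:dual}). Let $P$ be the source distribution, and let $L(x)$ be the number of bits sent on input $x$ by a zero-error omniscience protocol. The perfect secret key capacity is
\[
\cp=\lim_{n\to\infty}\frac1n\,\max_{\text{protocols}}\ \min_{x:\,P^n(x)>0}\Big[\log\frac1{P^n(x)}-L(x)\Big].
\]
This multi-letter expression is the zero-error counterpart of the Csisz\'ar--Narayan theorem.

\item \emph{A single-letter formula} (Theorem~\ref{th:single}). Suppose that the source is undominated and that $P(x)=\prod_i\phi_i(x_i)$ on its support. No structure is asked of the support. Then
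\begin{equation}\label{eq:intro}
\cp=\min_{\pi}\ \frac1{|\pi|-1}\ \min_{(Q_C)_{C\in\pi}}D_{1-1/|\pi|}\Big(P\,\Big\|\prod_{C\in\pi}Q_C\Big),
\end{equation}
where $\pi$ runs over the partitions of the parties into at least two parts and $D_\alpha$ is the R\'enyi divergence. For these sources, the longest perfect key at blocklength $n$ is within $O(\log^3n)$ bits of $n\cp$. Replacing $D_{1-1/|\pi|}$ by relative entropy turns \eqref{eq:intro} into the Chan--Zheng formula.

\item \emph{An obstruction beyond this class} (Theorem~\ref{th:shannon}). For every vertex-transitive graph that is neither complete nor edgeless, the logarithm of its Shannon capacity is a limit of perfect secret key capacities of two-party sources on a fixed alphabet.
\end{enumerate}

As applications, we find the perfect secret key capacity of hypergraphical sources with arbitrary edge distributions, and we determine exactly which two-party sources have perfect keys achieving the usual capacity.

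The closest earlier work on existence is that of Orlitsky and Wigderson \cite{OW93}, who asked when two parties can agree, with high probability or with probability one, on an almost secret key, and that of Fischer and Wright \cite{FW96} on perfect keys from a random deal of cards. Zero-error data exchange between two parties goes back to El Gamal and Orlitsky \cite{EO84}. Tyagi and Watanabe \cite{TW17} gave multiparty omniscience and key generation protocols that adapt to the observed sequence, with a small probability of error. For $m=2$, the right-hand side of \eqref{eq:intro} is the dependence measure $J_{1/2}$ of Lapidoth and Pfister \cite{LP16} and of Tomamichel and Hayashi \cite{TH18}. It is also the rate of deterministic entanglement concentration \cite{MK01} for the pure state with amplitudes $\sqrt P$. Borrowed techniques are credited where they are used.

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:exist} to~\ref{sec:shannon} prove the four results in the order listed, and Section~\ref{sec:conc} concludes. The more technical proofs are in the Appendices.

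\section{Technical preliminaries}\label{sec:prelim}

\subsection{Multiterminal source model}\label{sec:model}

Let $\cM=\{1,\dots,m\}$, $m\ge2$, be the set of parties. A source is a random vector $X_\cM=(X_i:i\in\cM)$ with distribution $P$ on a finite set $\cX=\prod_i\cX_i$. We write $\Omega\subseteq\cX$ for the support of $P$. For $B\subseteq\cM$, the vector $X_B=(X_i:i\in B)$ has distribution $P_B$ and support $\Omega_B$. For $x\in\Omega^n$, the symbol $x_i$ denotes the whole sequence seen by party $i$. Logarithms are to base $2$.

At blocklength $n$, party $i$ observes $X_i^n$, its component of $n$ i.i.d.\ copies of the source. It also has a finite-valued private random variable $U_i$, whose distribution is chosen as part of the protocol. The variables $X_\cM^n,U_1,\dots,U_m$ are independent. The public communication is $F=(F_1,\dots,F_r)$, where $F_j$ is sent by a party $i_j$ and is a function of $(X_{i_j}^n,U_{i_j},F^{j-1})$.\footnote{Messages may be empty, so a fixed speaking order loses no generality.} Party $i$ then computes $K_i\in\cK$ from $(X_i^n,U_i,F)$.

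\begin{definition}
A protocol generates a \emph{perfect secret key} $K$ of $\log|\cK|$ bits if $K_1=\dots=K_m=K$ with probability one, and $K$ is uniform on $\cK$ and independent of $F$. Let $\kappa(n)$ be the largest possible value of $\log|\cK|$ at blocklength $n$. The \emph{perfect secret key capacity} is $\cp=\lim_n\kappa(n)/n$.
\end{definition}

Since $\kappa$ is superadditive, the limit exists and equals $\sup_n\kappa(n)/n$.

To see the role of the $U_i$, let $X_1=X_2$ be Bernoulli$(a)$ with $a$ transcendental. Without private randomness, the probability of a key value is an integer polynomial in $a$. If it equals $1/|\cK|$, then it does so identically, and setting $a=0$ gives $|\cK|=1$.

Let $\Pi$ be the set of partitions of $\cM$ into at least two parts. For a distribution $V$ on a product of $m$ finite sets and for $\pi\in\Pi$, put
\begin{equation}\label{eq:csk}
I_\pi(V)=\frac1{|\pi|-1}\Big(\sum_{C\in\pi}H_V(X_C)-H_V(X_\cM)\Big),\qquad \csk(V)=\min_{\pi\in\Pi}I_\pi(V).
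\end{equation}
By \cite{CN04,CZ10}, the usual secret key capacity of the source is $\csk:=\csk(P)$. We also use
\begin{equation}\label{eq:rho}
\rho(V)=H_V(X_\cM)-\csk(V)=\max_{\pi\in\Pi}\frac1{|\pi|-1}\sum_{C\in\pi}H_V(X_\cM|X_C),
\end{equation}
which is the least rate of communication for omniscience with vanishing error.

\subsection{Transcripts and exact uniformity}

We record two standard facts. Say that $x$ is \emph{consistent} with a transcript $f$ if $\Pr(X_\cM^n=x,F=f)>0$.

\begin{lemma}\label{lem:rect}
Every protocol has the following properties.
\begin{enumerate}
\item[(a)] The inputs consistent with a given transcript form a set $\Omega^n\cap\prod_iA_i$ with $A_i\subseteq\cX_i^n$.
\item[(b)] The law of $F_j$ given $(X_\cM^n,F^{j-1})$ depends only on $(X_{i_j}^n,F^{j-1})$.
\item[(c)] If $K_1=\dots=K_m=K$ with probability one, then for each $i$ the key $K$ is a function of $(X_i^n,F)$ with probability one.
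\end{enumerate}
\end{lemma}

The second fact is the decomposition of a distribution into flat ones \cite{CG88}.

\begin{lemma}\label{lem:flat}
Suppose that after the communication $F$ all parties know a finite-valued random variable $Z$. Let $k$ be a positive integer such that $\Pr(Z=z|F=f)\le1/k$ for all $z$ and all $f$ of positive probability. Then one more message gives a perfect secret key of $\log k$ bits.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Existence of perfect secret keys}\label{sec:exist}

\begin{definition}
A source is \emph{dominated} if there are a set $\emptyset\ne B\subsetneq\cM$ and a value $a\in\Omega_B$ such that $\{a\}\times\Omega_{\cM\setminus B}\subseteq\Omega$. Otherwise it is \emph{undominated}.
\end{definition}

\begin{theorem}\label{th:exist}
If the source is dominated, then $\kappa(n)=0$ for every $n$. If it is undominated, then $\cp>0$.
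\end{theorem}

For the second statement, \emph{every} transcript must leave the eavesdropper in doubt about something that all parties know. We achieve this by hiding the true input among a fixed list of decoys.

Let $s=m|\cX|$ and $n_0=|\Omega|^s$. Index the $n_0$ time instants by the tuples $\omega=(\omega^1,\dots,\omega^s)\in\Omega^s$. For $1\le u\le s$, the \emph{decoy} $z^u\in\Omega^{n_0}$ is the sequence whose symbol at time $\omega$ is $\omega^u$. For any $y\in\cX^{n_0}$, not necessarily in $\Omega^{n_0}$, define
\[
T_y=\Omega^{n_0}\cap\prod_{i\in\cM}\{y_i,z_i^1,\dots,z_i^s\}.
\]
All the decoys belong to $T_y$. We call $z^u$ \emph{isolated} in $T_y$ if every other $w\in T_y$ has $w_i\ne z_i^u$ for all $i\in\cM$.

\begin{lemma}\label{lem:decoy}
If the source is undominated, then for every $y\in\cX^{n_0}$ some decoy is isolated in $T_y$.
\end{lemma}

\begin{IEEEproof}
Suppose not, and write $z^0=y$. For each $1\le u\le s$, choose $w^u\in T_y\setminus\{z^u\}$ such that $C_u=\{i:w_i^u=z_i^u\}$ is nonempty. Note that $C_u\ne\cM$. Choose labels $\lambda_u(i)\in\{0,\dots,s\}$ with $w^u_i=z_i^{\lambda_u(i)}$, taking $\lambda_u(i)=u$ for $i\in C_u$. Then $\lambda_u(i)\ne u$ for $i\notin C_u$.

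We construct a time instant $\omega$ at which some $w^u$ has a symbol outside $\Omega$. List $\cX$ as $a^1,\dots,a^{|\cX|}$. The entries of $\omega$ are assigned in steps $l=1,\dots,|\cX|$, at most $m$ entries per step.

In step $l$, pick an index $u_l\geq 1$ whose entry is unassigned. This is possible because $m(l-1)<s$. Write $u=u_l$. Give arbitrary values in $\Omega$ to those entries $\omega^{\lambda_u(i)}$, with $i\notin C_u$ and $\lambda_u(i)\ne0$, that are still unassigned. Define $b=(b_i:i\notin C_u)$ by
\[
b_i=\begin{cases}a_i^l&\text{if }\lambda_u(i)=0,\\ \omega_i^{\lambda_u(i)}&\text{otherwise.}\end{cases}
\]
Now choose $\omega^u\in\Omega$ with $(b,\omega^u_{C_u})\notin\Omega$. If $b\notin\Omega_{\cM\setminus C_u}$, any choice works. Otherwise a suitable choice exists because the source is undominated. After the last step, fill in the remaining entries arbitrarily.

The symbol of $y$ at time $\omega$ equals $a^l$ for some $l$. For this $l$, the symbol of $w^{u_l}$ at time $\omega$ is the tuple that step $l$ placed outside $\Omega$. This contradicts $w^{u_l}\in\Omega^{n_0}$.
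\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exist}]
Let the source be dominated by $a\in\Omega_B$, and consider any perfect secret key. Take $x\in\Omega^n$ with $x_B=(a,\dots,a)$, and a transcript $f$ with which $x$ is consistent. Let $x'$ be any input consistent with $f$. The hybrid $(x_B,x'_{\cM\setminus B})$ lies in $\Omega^n$, so it is consistent with $f$ by Lemma~\ref{lem:rect}(a). It agrees with $x$ at one party and with $x'$ at another. By Lemma~\ref{lem:rect}(c), the three inputs give the same key. Thus $K$ is constant given $F=f$, which forces $|\cK|=1$.

Now let the source be undominated, and take blocklength $n_0$. If $X_i^{n_0}$ is one of $z_i^1,\dots,z_i^s$, party $i$ announces a uniformly random $Y_i\in\cX_i^{n_0}$. Otherwise it announces $Y_i=X_i^{n_0}$. The inputs consistent with $Y=y$ are exactly the elements of $T_y$.

Let $z^u$ be the first decoy that is isolated in $T_y$. Each party $i$ can evaluate the bit $\mathbf 1\{X_\cM^{n_0}=z^u\}$, since this bit equals $\mathbf 1\{X_i^{n_0}=z_i^u\}$. An undominated source has $|\Omega|\ge2$, so the decoys are distinct, and both values of the bit have positive probability given $Y=y$. There are finitely many $y$, so all these conditional probabilities are at most some $\eta<1$.

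Repeat the procedure independently $t$ times, where $\eta^t\le1/2$. Lemma~\ref{lem:flat}, applied to the resulting $t$ bits, gives one perfect bit. Hence $\cp\ge1/(tn_0)$.
\end{IEEEproof}

\section{Perfect secret key capacity and perfect omniscience}\label{sec:dual}

Let $T$ be a subset of a product of $m$ finite sets, and let party $i$ hold the component $x_i$ of some $x\in T$. A \emph{perfect omniscience protocol} for $T$ is a finite binary protocol tree without randomness. At each internal node, a designated party broadcasts a bit that depends on its input. For every $x\in T$, each party must be able to determine $x$ from its input and the leaf reached. We write $L(x)$ for the number of bits sent on input $x$. Define
\begin{equation}\label{eq:gamma}
\Gamma(n)=\max\ \min_{x\in\Omega^n}\big[-\log P^n(x)-L(x)\big],
\end{equation}
where the maximum is over the perfect omniscience protocols for $\Omega^n$. Running protocols one after the other shows that $\Gamma$ is superadditive.

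\begin{theorem}\label{th:dual}
For every undominated source, $\cp=\lim_n\Gamma(n)/n=\sup_n\Gamma(n)/n$.
\end{theorem}

For achievability, we encrypt the omniscience protocol with a key generated earlier, and then recover a longer key. Encrypting the reconciliation messages is a known device in quantum key distribution \cite{Lo03}. Here the length of the conversation and the identities of the speakers depend on the input, so they must be hidden as well. Let $c_0=\max_{x\in\Omega}\lceil-\log P(x)\rceil$.

\begin{lemma}\label{lem:recycle}
Let $b$ and $k$ be integers with $b\ge c_0n$ and $0\le k\le\Gamma(n)$. Using $n$ fresh samples, the parties can turn a perfect secret key of $b$ bits into a perfect secret key of $b+k$ bits.
\end{lemma}

\begin{IEEEproof}
Take a protocol attaining $\Gamma(n)$. It has $L(x)\le-\log P^n(x)-k\le b$ for all $x\in\Omega^n$. Let $W_1,\dots,W_b$ be the bits of the old key.

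The communication consists of $b$ slots, and in each slot every party broadcasts one bit. If the omniscience protocol has a $j$th bit, then in slot $j$ its sender broadcasts that bit XORed with $W_j$. Every other broadcast is a fresh private fair bit. All parties know the $W_j$, so they can follow the protocol tree, and in particular they always know whose bit to read. At the end they all know
\[
Z=\big(X_\cM^n,\ W_{L(X_\cM^n)+1},\dots,W_b\big).
\]

Condition on $Z$ and on the communication that produced the old key. The input $x$ fixes the speakers and the unencrypted bits, while $W_1,\dots,W_{L(x)}$ remain uniform. The $mb$ broadcast bits are therefore uniform. Thus $Z$ is independent of all the communication, old and new. Each value of $Z$ has probability
\[
P^n(x)\,2^{-(b-L(x))}\le2^{-(b+k)},
\]
and Lemma~\ref{lem:flat} completes the proof.
\end{IEEEproof}

The converse turns any perfect key protocol into an omniscience protocol whose saving, on every input, is almost the length of the key.

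\begin{lemma}\label{lem:compress}
For every source and every fixed $n$, we have $\Gamma(nN)\ge N\kappa(n)-O(\log N)$ as $N\to\infty$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dual}]
The limit equals the supremum by superadditivity, and it is at least $\cp$ by Lemma~\ref{lem:compress}. It remains to show that $\cp\ge\lfloor\Gamma(n)\rfloor/n$ for each $n$, and we may assume $\Gamma(n)\ge0$. By Theorem~\ref{th:exist}, some finite number $n_1$ of samples gives a perfect key of $c_0n$ bits. Applying Lemma~\ref{lem:recycle} $t$ times yields $\kappa(n_1+tn)\ge t\lfloor\Gamma(n)\rfloor$. Now let $t\to\infty$.
\end{IEEEproof}

\section{A single-letter formula for quasi-independent sources}\label{sec:single}

We borrow a term from the theory of contingency tables.

\begin{definition}
A source is \emph{quasi-independent} if there are functions $\phi_i:\cX_i\to(0,\infty)$ such that $P(x)=\prod_i\phi_i(x_i)$ for all $x\in\Omega$.
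\end{definition}

These are the sources obtained by conditioning independent random variables on an arbitrary event. Every source that is uniform on its support is quasi-independent. Define
\begin{equation}\label{eq:J}
J=\min_V\big[\csk(V)+D(V\|P)\big]=\min_V\big[\E_V(-\log P)-\rho(V)\big],
\end{equation}
where $V$ runs over the distributions on $\Omega$. The choice $V=P$ shows that $J\le\csk$.

The number $J$ is the right-hand side of \eqref{eq:intro}. To see this, recall that the R\'enyi divergence of order $\alpha\in(0,1)$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$. It satisfies \cite[Theorem~30]{vEH14}
\[
D_\alpha(P\|Q)=\min_V\Big[D(V\|Q)+\frac\alpha{1-\alpha}D(V\|P)\Big].
\]
Also, $(|\pi|-1)I_\pi(V)$ is the minimum of $D(V\|Q)$ over the product distributions $Q=\prod_{C\in\pi}Q_C$. Taking $\alpha=1-1/|\pi|$, so that $\alpha/(1-\alpha)=|\pi|-1$, and exchanging the minima gives the claim.

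\begin{lemma}\label{lem:upper}
For every source and every $n$, we have $\kappa(n)\le nJ$.
\end{lemma}

\begin{IEEEproof}
Run a perfect key protocol for $P$ on i.i.d.\ samples from a distribution $V$ on $\Omega$. The parties still agree with probability one. Under $P$ the key is uniform and independent of $F$, so data processing applied to $(K,F)$ gives
\begin{equation}\label{eq:dpi}
nD(V\|P)\ge\log|\cK|-H_V(K|F).
\end{equation}

We bound $H_V(K|F)$ as in \cite{CN04}, with all entropies taken under $V$. Fix $\pi\in\Pi$ and let $Y_C=(X_C^n,U_C)$. By the chain rule, $I(Y_C;F)\ge\sum_{j:\,i_j\in C}H(F_j|F^{j-1})$, and so $\sum_{C\in\pi}I(Y_C;F)\ge H(F)$. Since $K$ is a function of $(Y_C,F)$,
\begin{align*}
\sum_{C\in\pi}H(Y_C)&=\sum_{C\in\pi}\big[I(Y_C;F)+H(K|F)+H(Y_C|K,F)\big]\\
&\ge H(F)+|\pi|H(K|F)+H(Y_\cM|K,F)=H(Y_\cM)+(|\pi|-1)H(K|F).
\end{align*}
The entropies of the $U_i$ cancel, leaving $H_V(K|F)\le nI_\pi(V)$. Combine this with \eqref{eq:dpi} and minimize over $\pi$ and $V$.
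\end{IEEEproof}

For the matching lower bound we need a one-shot estimate. For a nonempty subset $T$ of a product of $m$ finite sets, let $\Psi(T)$ be the maximum of $\rho(V)$ over the distributions $V$ on $T$.

\begin{proposition}\label{prop:omni}
Let $N\ge2$ be an integer with $|T|\le2^N$. There is a perfect omniscience protocol for $T$ with $L(x)\le\Psi(T)+O(\log^2N)$ for all $x\in T$. The implied constant depends only on $m$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:single}.
\end{IEEEproof}

\begin{theorem}\label{th:single}
Let the source be quasi-independent and undominated. Then $\cp=J$. More precisely,
\[
nJ-O(\log^3n)\le\kappa(n)\le nJ,
\]
where the implied constant depends on the source.
\end{theorem}

\begin{IEEEproof}
We first bound $\Gamma(n)$. On input $x\in\Omega^n$, each party announces the type (empirical distribution) of its own sequence. This takes $O(\log n)$ bits. Let $T$ be the set of elements of $\Omega^n$ having the announced types. By quasi-independence, $P^n$ is constant on $T$.

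Let $\widetilde V$ be any distribution on $T$, and let $V$ be the average of its marginals at the $n$ time instants. Conditional entropy is subadditive and concave, so $H_{\widetilde V}(X_\cM^n|X_C^n)\le nH_V(X_\cM|X_C)$ for every $C$. By \eqref{eq:rho} and \eqref{eq:J},
\[
\rho(\widetilde V)\le n\rho(V)\le n\E_V(-\log P)-nJ=\E_{\widetilde V}(-\log P^n)-nJ=-\log P^n(x)-nJ.
\]
The parties now run the protocol of Proposition~\ref{prop:omni} for $T$. This shows that
\begin{equation}\label{eq:gammalow}
\Gamma(n)\ge nJ-O(\log^2n).
\end{equation}
Theorem~\ref{th:dual} and Lemma~\ref{lem:upper} give $\cp=J$, and Theorem~\ref{th:exist} gives $J>0$.

For the finer bound, put $b(n)=\lfloor\kappa(n)\rfloor$. By Lemma~\ref{lem:flat}, a perfect key of exactly $b(n)$ bits can be generated from $n$ samples. Choose $\beta\in(0,1)$ with $\beta J/2\ge c_0(1-\beta)$, and let $t=\lceil\beta n\rceil$. For all large $n$ we have $b(t)\ge tJ/2\ge c_0(n-t)$ and $\Gamma(n-t)\ge0$. Lemma~\ref{lem:recycle} and \eqref{eq:gammalow} then give
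\[
nJ-b(n)\le tJ-b(t)+O(\log^2n).
\]
After $O(\log n)$ applications of this inequality the blocklength is bounded, and the result follows.
\end{IEEEproof}

We give three applications, all proved in Appendix~\ref{app:single}. The first concerns hypergraphical sources in the generality of \cite{MCKZ16}. Here $(\cM,\cE)$ is a hypergraph, the edge variables $\xi_e$, $e\in\cE$, are independent with arbitrary distributions on finite sets, and $X_i=(\xi_e:i\in e)$. Let $H_\alpha$ denote the R\'enyi entropy of order $\alpha$.

\begin{corollary}\label{cor:hyper}
For $e\in\cE$ and $\pi\in\Pi$, let $\lambda_{e,\pi}=\big(|\{C\in\pi:C\cap e\ne\emptyset\}|-1\big)/(|\pi|-1)$. Every hypergraphical source satisfies
\[
\cp=\min_{\pi\in\Pi}\sum_{e\in\cE}\lambda_{e,\pi}\,H_{1/(1-\lambda_{e,\pi})}(\xi_e),
\]
where the order is read as $\infty$ when $\lambda_{e,\pi}=1$.
\end{corollary}

For example, a triangle whose edge variables are distributed as $\xi$ has $\cp=\min\{2H_\infty(\xi),\frac32H_2(\xi)\}$. Making each edge uniform first and then packing spanning trees gives only $\frac32H_\infty(\xi)$. This is strictly smaller unless $\xi$ is uniform on its support.

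\begin{corollary}\label{cor:graph}
Let $m=2$, and let $(X_1,X_2)$ be a uniformly random edge of a bipartite graph without isolated vertices. Let $E$ be its edge set and $\sigma$ its largest adjacency eigenvalue. If some vertex is adjacent to the whole opposite side, then $\cp=0$. Otherwise $\cp=\log(|E|/\sigma^2)$.
\end{corollary}

For example, let one party hold a fair bit, and let the other see it through an erasure channel with erasure probability $1/2$. The graph is a path with four edges, $\sigma^2=3$, and $\cp=0$ because of the erasure symbol. Now take two independent copies of this source, with the roles of the parties exchanged in the second. The combined source is undominated and has $\cp=\log(16/9)$. Thus two sources of zero perfect capacity can together have positive perfect capacity.

The last application asks when perfect keys achieve the usual capacity, as they do in \cite{NN10,Chan11,MCS26}.

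\begin{corollary}\label{cor:equal}
\begin{enumerate}
\item[(a)] If a source satisfies $\cp=\csk$, then for every $\pi$ minimizing $I_\pi(P)$, the ratio $P(x)/\prod_{C\in\pi}P_C(x_C)$ is constant on $\Omega$.
\item[(b)] For $m=2$, this condition is also sufficient for $\cp=\csk$.
\item[(c)] For every $m$, we have $\cp=\csk$ whenever $X_B$ is uniform on $\Omega_B$ for all $B\subseteq\cM$.
\end{enumerate}
\end{corollary}

Part (c) covers finite linear sources. It also covers nonlinear sources, such as repeated random deals of hands of prescribed sizes from a deck of distinct cards, when the eavesdropper sees no cards.

\section{Beyond quasi-independent sources}\label{sec:shannon}

We now show that quasi-independence cannot be dropped from Theorem~\ref{th:single}. Let $G$ be a vertex-transitive graph on $q$ vertices that is neither complete nor edgeless. Its Shannon capacity \cite{Shannon56} is
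\[
\Theta(G)=\lim_n\alpha(G^n)^{1/n}=\sup_n\alpha(G^n)^{1/n},
\]
where $G^n$ is the $n$th strong power and $\alpha(\cdot)$ is the independence number. For $0<\epsilon<1$, define a source $P_{G,\epsilon}$ as follows. The vertex $X_1$ is uniform. With probability $1-\epsilon$ we set $X_2=X_1$, and otherwise $X_2$ is a uniformly random neighbour of $X_1$.

\begin{theorem}\label{th:shannon}
For $G$ as above, $\lim_{\epsilon\to0}\cp(P_{G,\epsilon})=\log\Theta(G)$.
\end{theorem}

\begin{IEEEproof}
The support consists of the pairs of equal or adjacent vertices. Since $G$ is regular and not complete, the source is undominated, and Theorem~\ref{th:dual} applies.

Consider a perfect omniscience protocol for $\Omega^n$, and suppose that two distinct diagonal inputs $(v,v)$ and $(v',v')$ reach the same leaf. If $v$ and $v'$ were adjacent in $G^n$, then $(v,v')\in\Omega^n$ would reach that leaf too, and party~1 could not tell it from $(v,v)$. So each leaf receives at most $\alpha(G^n)\le\Theta(G)^n$ diagonal inputs. Hence some diagonal input has $L\ge n\log(q/\Theta(G))$. Its probability is $((1-\epsilon)/q)^n$, and therefore
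\[
\cp(P_{G,\epsilon})\le\log\Theta(G)-\log(1-\epsilon).
\]

For the lower bound we use a colouring, as in \cite{Wit76}. Fix $n\geq2$. The graph $G^n$ is vertex-transitive. By a union bound, the images of a maximum independent set under $\lceil(q^n/\alpha(G^n))\,n\ln q\rceil$ random automorphisms cover it with positive probability. So $G^n$ has a proper colouring with at most this many colours. Party~1 sends the colour of $x_1$, and party~2 says whether $x_2$ has the same colour. If it does, then $x_1=x_2$. If not, both parties send their inputs.

On a diagonal input, $-\log P^n(x)-L(x)\ge\log\alpha(G^n)-O(\log n)$, uniformly in $\epsilon$. On any other input, $-\log P^n(x)\ge\log(1/\epsilon)$, while $L(x)$ does not depend on $\epsilon$. Hence $\Gamma(n)\ge\log\alpha(G^n)-O(\log n)$ for all small enough $\epsilon$. Since $\cp\ge\Gamma(n)/n$, the result follows on letting $\epsilon\to0$ and then $n\to\infty$.
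\end{IEEEproof}

For these sources $J\to\log q>\log\Theta(G)$ as $\epsilon\to0$, by \eqref{eq:sv} in Appendix~\ref{app:single}. So the bound of Lemma~\ref{lem:upper} can be strict for undominated sources. Moreover, evaluating $\cp$ for all two-party sources on seven letters would give the Shannon capacity of the $7$-cycle as a limit.

\section{Conclusion}\label{sec:conc}

For parties with private randomness, we determined which sources admit perfect secret keys, and we characterized the capacity of every such source through perfect omniscience. The characterization becomes single-letter for quasi-independent sources. We do not have a single-letter formula for all sources, and Theorem~\ref{th:shannon} shows what one would entail.

Several questions remain. Our protocols are not claimed to be computationally efficient, and the first perfect bit uses a very large blocklength. It would be useful to have explicit schemes, in the spirit of \cite{NN10,MCS26}, for the biased hypergraphical sources of Corollary~\ref{cor:hyper}. Our upper bounds also apply to deterministic protocols, but our schemes use private randomness, and we do not know whether it can be avoided for sources that are uniform on their support. Helpers and eavesdroppers with side information are not treated here.

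\appendices

\section{Omitted proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:rect}]
The event $F^j=f^j$ occurs exactly when every party, shown the earlier messages of $f^j$, would send its own messages of $f^j$. For party $i$, this is a condition of the form $(X_i^n,U_i)\in R_i(f^j)$. Hence
\[
\Pr(F^j=f^j\mid X_\cM^n=x)=\prod_i\Pr\big((x_i,U_i)\in R_i(f^j)\big),
\]
which gives (a). Moreover, given $X_\cM^n=x$ and $F^j=f^j$, the $U_i$ are independent, and the law of $U_i$ depends only on $(x_i,f^j)$. This gives (b). It also shows that, given $(x,f)$, the $K_i$ are independent. Being equal, they are constant. The conditional law of $K_i$ depends only on $(x_i,f)$, and so does this constant, which proves (c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:flat}]
For each $f$, the vector $(k\Pr(Z=z|F=f))_z$ has entries in $[0,1]$ that sum to $k$. The extreme points of the set of such vectors are the indicators of $k$-element sets. So we can define a random $k$-element set $A$, jointly with $(Z,F)$, such that $Z$ is uniform on $A$ given $(A,F)$. Party~1 draws $A$ from its conditional law given $(Z,F)$ and announces it. The key is the rank of $Z$ in $A$ under a fixed ordering.
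\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:dual}}\label{app:dual}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:compress}]
Fix a protocol attaining $\kappa(n)$, with $r$ messages, and run $N$ independent copies of it in parallel. The result is a protocol with input $X=X_\cM^{nN}$, with $r$ messages $F=(F_1,\dots,F_r)$, and with a perfect key $K$ of $N\kappa(n)$ bits. Put
\[
W_j(g|x_{i_j},f^{j-1})=\Pr(F_j=g\mid X_{i_j}=x_{i_j},F^{j-1}=f^{j-1}),\qquad
Q_j(g|f^{j-1})=\Pr(F_j=g\mid F^{j-1}=f^{j-1}).
\]
These are products of $N$ single-copy probabilities. So there is a positive integer $c$, independent of $N$, such that their nonzero values are at least $2^{-cN}$ and each party has at most $2^{cN}$ possible inputs. We build a perfect omniscience protocol in two stages. The first is a worst-case form of the index coding of messages used in \cite{HJMR10}.

\emph{Stage 1: agreeing on a transcript.} Fix $j$ and a prefix $f^{j-1}$ of positive probability, and drop both from the notation. Let $a$ be an input of party $i_j$ that has positive probability given this prefix. Whenever $W(g|a)>0$ we have $Q(g)>0$. Sort such messages $g$ into at most $2cN+1$ classes according to $d=\lfloor\log(W(g|a)/Q(g))\rfloor$. Some class $G_a$, with label $d_a$, has $W(G_a|a)\ge1/(2cN+1)$. Consequently
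\[
Q(G_a)\ge\frac{2^{-d_a-1}}{2cN+1}.
\]
Draw $g_1,g_2,\dots$ independently from $Q$. The first $\lceil cN/Q(G_a)\rceil$ of them all miss $G_a$ with probability at most $e^{-cN}<2^{-cN}$. By a union bound, we can fix a list for which this happens for no $a$. For each $a$, the first index $t$ with $g_t\in G_a$ then satisfies
\[
t\le\frac{2cN}{Q(G_a)}\le4cN(2cN+1)\frac{W(g_t|a)}{Q(g_t)}.
\]

Fix such a list for every $j$ and every prefix. In round $j$, party $i_j$ sends its index $t$ in a prefix-free code of length $\log t+O(\log\log(t+3))$, and everybody sets $f_j=g_t$. This costs at most $\log(W_j/Q_j)+O(\log N)$ bits, with the ratio evaluated at $f_j$. By Lemma~\ref{lem:rect}(b) and induction on $j$, the true input $x$ satisfies
\[
\Pr(F^j=f^j|X=x)=\prod_{l\le j}W_l(f_l|x_{i_l},f^{l-1})>0.
\]
So every round is well defined, and $x$ is consistent with the final transcript $f$. Since $r$ is fixed, this stage uses at most
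\begin{equation}\label{eq:stage1}
\log\frac{\Pr(F=f|X=x)}{\Pr(F=f)}+O(\log N)
\end{equation}
bits. By Lemma~\ref{lem:rect}(c), every party now knows the key value $k$ that belongs to $(x,f)$.

\emph{Stage 2: describing the input.} For $i=1,\dots,m$ in turn, party $i$ sends $x_i$ in a Shannon code for its conditional law given $(f,k,x_1,\dots,x_{i-1})$. All parties know these conditioning values, so all can decode. Each codeword has $O(N)$ bits. We precede it by its length, written in $O(\log N)$ bits, so that the speaker is always determined by the bits already sent. This stage uses at most $-\log\Pr(X=x|F=f,K=k)+O(\log N)$ bits. Since the key is perfect,
\[
\Pr(X=x\mid F=f,K=k)=2^{N\kappa(n)}\,P^{nN}(x)\,\frac{\Pr(F=f|X=x)}{\Pr(F=f)}.
\]
Adding \eqref{eq:stage1}, we get $L(x)\le-\log P^{nN}(x)-N\kappa(n)+O(\log N)$ for every $x\in\Omega^{nN}$.
\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:single}}\label{app:single}

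We prove Proposition~\ref{prop:omni} with the help of three lemmas. Until that proof ends, $T\subseteq\prod_i\cY_i$ is a nonempty set of size at most $2^N$, and implied constants depend only on $m$. For $B\subseteq\cM$, a \emph{$B$-fibre} of $T$ is a nonempty set of the form $\{x\in T:x_B=a\}$. Note that $\Psi$ is monotone under inclusion, and that $0\le\Psi(T)\le N$ by \eqref{eq:rho}.

The first lemma is a simple form of a result of Alon, Newman, Shen, Tardos and Vereshchagin \cite{ANSTV07}.

\begin{lemma}\label{lem:parts}
For some $\gamma=O(\log N)$, the set $T$ can be partitioned into at most $2^\gamma$ parts such that, for each part $A$ and each $B\subseteq\cM$, the sizes of any two $B$-fibres of $A$ differ by a factor of at most $2^\gamma$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta=(N+1)^{2^m}$. Label each $x\in T$ by the vector $(d_B)_{B\subseteq\cM}$, where $d_B$ is the integer part of the logarithm of the size of the $B$-fibre of $T$ through $x$. Some label $(d_B)$ is carried by a set $A_0$ of at least $|T|/\Delta$ points. The set $A_0$ has at most $|T|2^{-d_B}$ $B$-fibres, each of size less than $2^{d_B+1}$.

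Starting from $A_0$, repeatedly delete any $B$-fibre of the current set, for any $B$, that has fewer than $2^{d_B}/(2^{m+1}\Delta)$ points. At most $|T|/(2\Delta)$ points are deleted in all. What remains is a set $A$ of at least $|T|/(2\Delta)$ points whose $B$-fibres, for each $B$, differ in size by a factor of at most $2^{m+2}\Delta$. Remove $A$ from $T$ and start again. After $2\Delta N$ rounds nothing is left, so $\gamma=\log(2^{m+2}\Delta N)$ works.
\end{IEEEproof}

\begin{lemma}\label{lem:ineq}
Let $V$ be a distribution with $\rho(V)\le R$, and put $g(B)=H_V(X_\cM|X_B)$. Suppose that $g(\{i\})\le R-\delta$ for some $i\in\cM$ and $\delta\ge0$. Define
\[
g'(B)=\max\{g(B\cup\{i\}),\ g(B)-\delta\}.
\]
Then $\sum_{C\in\pi}g'(C)\le(|\pi|-1)(R-\delta)$ for every $\pi\in\Pi$.
\end{lemma}

\begin{IEEEproof}
Let $\pi_1$ consist of the parts $C$ with $g'(C)=g(C\cup\{i\})$. The part containing $i$ is one of them. Let $B_1$ be their union, and let $\pi_2=\pi\setminus\pi_1$. The function $g$ is supermodular, and the sets $C\cup\{i\}$, $C\in\pi_1$, meet pairwise in $\{i\}$. Therefore
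\[
\sum_{C\in\pi_1}g'(C)\le g(B_1)+(|\pi_1|-1)g(\{i\})\le g(B_1)+(|\pi_1|-1)(R-\delta).
\]
Applying \eqref{eq:rho} to the partition $\{B_1\}\cup\pi_2$ gives
\[
g(B_1)+\sum_{C\in\pi_2}g'(C)\le|\pi_2|(R-\delta).
\]
This also holds when $\pi_2$ is empty, since $g(\cM)=0$. Add the two inequalities.
\end{IEEEproof}

The next lemma says that a party whose fibres are small can lower $\Psi$ by almost one for each bit it sends.

\begin{lemma}\label{lem:hash}
Let $\Psi(T)\le R$, let $0\le\delta\le N$ be an integer, and suppose that all $\{i\}$-fibres of $T$ have size at most $2^{R-\delta}$. There is a map $h:\cY_i\to\{0,1\}^\delta$ such that every nonempty set $T_v=\{x\in T:h(x_i)=v\}$ satisfies $\Psi(T_v)\le R-\delta+O(\log N)$.
\end{lemma}

\begin{IEEEproof}
Partition $T$ as in Lemma~\ref{lem:parts}. The uniform distribution on a part $A$ satisfies the hypotheses of Lemma~\ref{lem:ineq}. Let $g_A$ and $g_A'$ be the corresponding functions. Since $g_A(B)$ is an average of the logarithms of the sizes of the $B$-fibres of $A$, each of these sizes lies between $2^{g_A(B)-\gamma}$ and $2^{g_A(B)+\gamma}$.

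Let $\Phi$ be a $B$-fibre of a part $A$, and let $\Lambda=\{x_i:x\in\Phi\}$. Then $\Phi$ is a disjoint union of $(B\cup\{i\})$-fibres of $A$, one for each element of $\Lambda$. Hence
\[
|\Lambda|\le2^{g_A(B)-g_A(B\cup\{i\})+2\gamma}.
\]
Choose $h$ uniformly at random, and put $\tau=2N+m+6$. We use the Chernoff bound $\Pr(Z\ge a)\le2^{-a}$, valid for a binomial variable $Z$ and $a\ge6\E Z$. For each $v$, it shows that
\[
|\Lambda\cap h^{-1}(v)|\le\tau\max\{1,2^{-\delta}|\Lambda|\}
\]
except with probability at most $2^{-\tau}$. There are at most $2^{m+2N}$ choices of $(A,B,\Phi,v)$, so some $h$ satisfies all these inequalities. For this $h$,
\[
|\Phi\cap T_v|\le|\Lambda\cap h^{-1}(v)|\cdot2^{g_A(B\cup\{i\})+\gamma}\le\tau\,2^{g_A'(B)+3\gamma}.
\]

Now let $X_\cM$ have any distribution on $T_v$, and let $\mathbf A$ be the part containing it. For every $C\subseteq\cM$,
\[
H(X_\cM|X_C)\le H(\mathbf A)+H(X_\cM|X_C,\mathbf A)\le\E\,g'_{\mathbf A}(C)+4\gamma+\log\tau.
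\]
Sum over $C\in\pi$, apply Lemma~\ref{lem:ineq} to each part, and divide by $|\pi|-1$. This gives $\Psi(T_v)\le R-\delta+2(4\gamma+\log\tau)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:omni}]
The protocol runs in phases. At the start of a phase, the transcript determines a set containing the input $x$. We again call this set $T$, and we put $R=\Psi(T)$.

\emph{Choosing a speaker.} Suppose that $R>0$, and let $\theta=(1-\frac1{2m})R$. Put $T^{(0)}=T$. Let $T^{(t+1)}$ consist of the points of $T^{(t)}$ whose $\{i\}$-fibre in $T^{(t)}$ has more than $2^\theta$ points for every $i$. Under the uniform distribution on $T^{(t)}$, the partition into singletons gives $\sum_iH(X_\cM|X_i)\le(m-1)R$. The left-hand side is the expected sum of the logarithms of the $m$ fibre sizes. By Markov's inequality,
\[
|T^{(t+1)}|\le\frac{(m-1)R}{m\theta}\,|T^{(t)}|=\Big(1-\frac1{2m-1}\Big)|T^{(t)}|.
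\]
Thus $T^{(2mN)}$ is empty.

Each party $i$ announces the least $t_i$ such that at most $2^\theta$ points of $T^{(t_i)}$ have $i$th component $x_i$. This takes $O(\log N)$ bits. Let $i$ be the first party with the smallest announced value $t$. By induction, $x$ belongs to $T^{(0)},\dots,T^{(t)}$. So $x$ lies in the union $T'$ of those $\{i\}$-fibres of $T^{(t)}$ that have at most $2^\theta$ points.

\emph{Hashing.} Let $\delta=\lfloor R/(2m)\rfloor$, so that $\theta\le R-\delta$. Party $i$ sends $h(x_i)$, where $h$ is given by Lemma~\ref{lem:hash} applied to $T'$. This ends the phase. The phase uses $\delta+O(\log N)$ bits, and the new set has $\Psi\le R-\delta+c\log N$ for a constant $c$.

We start a new phase as long as $R\ge4m(c\log N+1)$. Each such phase multiplies $\Psi$ by at most $1-\frac1{4m}$, so there are $O(\log N)$ phases. In each phase, the number of bits sent so far plus the current value of $\Psi$ grows by at most $O(\log N)$. Together, the phases therefore use at most the initial value of $\Psi$ plus $O(\log^2N)$ bits.

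\emph{Finishing.} Now $R=O(\log N)$. Every $\{j\}$-fibre of $T$ has at most $2^R$ points. This follows from \eqref{eq:rho}, applied to the uniform distribution on the fibre and the partition $\{\{j\},\cM\setminus\{j\}\}$. We finish with a two-message exchange of the kind used in \cite{Orlitsky90}.

Number the $i$th components that occur in $T$ by integers in $[1,2^N]$. For each ordered pair $j\ne i$, party $j$ has at most $2^R$ candidates for the number of $x_i$. The product of their pairwise differences has at most $N2^{2R}$ prime factors. So some prime of size $N^{O(1)}$ divides none of the differences. Party $j$ announces such a prime, and party $i$ replies with its number modulo that prime. After $O(\log N)$ bits in total, every party knows $x$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:hyper}]
Suppose first that the source is dominated by some $a\in\Omega_B$. Then every edge variable seen both in $B$ and in $\cM\setminus B$ is constant. The partition $\{B,\cM\setminus B\}$ shows that the stated minimum is $0$, in agreement with Theorem~\ref{th:exist}.

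Now let the source be undominated, and let $P_e$ be the law of $\xi_e$. Assigning each factor $P_e$ to one member of $e$ shows that the source is quasi-independent, so $\cp=J$. A distribution $V$ on $\Omega$ is a joint law of the edge variables, with marginals $V_e$. We have $H_V(X_\cM|X_C)\le\sum_{e:\,e\cap C=\emptyset}H(V_e)$, with equality when $V=\prod_eV_e$. The edge $e$ misses exactly $(|\pi|-1)(1-\lambda_{e,\pi})$ parts of $\pi$. So \eqref{eq:rho} and \eqref{eq:J} give
\[
J=\min_{\pi\in\Pi}\sum_{e\in\cE}\min_{V_e}\big[\E_{V_e}(-\log P_e)-(1-\lambda_{e,\pi})H(V_e)\big].
\]
Write $\lambda=\lambda_{e,\pi}$. For $\lambda<1$, the inner minimum is attained at $V_e\propto P_e^{1/(1-\lambda)}$, and it equals
\[
-(1-\lambda)\log\sum_aP_e(a)^{1/(1-\lambda)}=\lambda H_{1/(1-\lambda)}(\xi_e).
\]
For $\lambda=1$, it equals $H_\infty(\xi_e)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:graph}]
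For any two-party source, the R\'enyi form of $J$ reads
\begin{equation}\label{eq:sv}
J=-2\log\max_{Q_1,Q_2}\sum_{x_1,x_2}\sqrt{Q_1(x_1)}\sqrt{P(x_1,x_2)}\sqrt{Q_2(x_2)}=-2\log\big\|\sqrt P\big\|.
\end{equation}
Here $\|\sqrt P\|$ is the largest singular value of the nonnegative matrix with entries $\sqrt{P(x_1,x_2)}$. For a uniformly random edge, it equals $\sigma/\sqrt{|E|}$. Now apply Theorems~\ref{th:exist} and~\ref{th:single}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:equal}]
(a) Let $p=|\pi|$ and $Q=\prod_{C\in\pi}P_C$. By Lemma~\ref{lem:upper} and Jensen's inequality,
\[
(p-1)\cp\le D_{1-1/p}(P\|Q)=-p\log\E_P\big[(Q/P)^{1/p}\big]\le D(P\|Q)=(p-1)\csk.
\]
Equality in Jensen's inequality forces $Q/P$ to be constant on $\Omega$.

(b) Suppose that $P(x_1,x_2)=cP_1(x_1)P_2(x_2)$ on $\Omega$. The source is quasi-independent, and $\csk=\log c$. If the source is dominated, then summing this identity along the dominating row or column gives $c=1$, so that $\cp=\csk=0$. Otherwise $\cp=J$. Conditional entropy is at most conditional cross-entropy, so for every $V$ on $\Omega$,
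\[
\E_V(-\log P)-H_V(X_1|X_2)-H_V(X_2|X_1)\ge\E_V\log\frac{P(X_1|X_2)\,P(X_2|X_1)}{P(X_1,X_2)}=\log c.
\]
Hence $J\ge\csk$, and the reverse inequality always holds.

(c) Under the hypothesis, all $B$-fibres of $\Omega$ have the same size $|\Omega|/|\Omega_B|$. If the source is dominated by some $a\in\Omega_B$, this size is $|\Omega_{\cM\setminus B}|$. Then $X_B$ and $X_{\cM\setminus B}$ are independent, and $\cp=\csk=0$. Otherwise $\cp=J$. Every $V$ on $\Omega$ satisfies $H_V(X_\cM|X_C)\le\log(|\Omega|/|\Omega_C|)=H_P(X_\cM|X_C)$ for all $C$, and so $\rho(V)\le\rho(P)$. Therefore $J=\log|\Omega|-\rho(P)=\csk$.
\end{IEEEproof}

\end{document}
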